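# The sharp smallness threshold for derivative-free Lavrentiev regularization with conditions at the initial guess

Claude

*Autonomous unpublished manuscript*

**Abstract:** George and Nair [5] studied a derivative-free iteration for monotone operators with bounded self-adjoint derivatives. They imposed a nonlinearity condition with constant $k_0$ and a source condition, both at an initial guess at distance $r_0$ from the solution. For Hölder exponents $\nu\le 1$ they obtained the order $\delta^{\nu/(\nu+1)}$, provided $k_0r_0<1$. We show that, under their other hypotheses, this restriction cannot be relaxed for any method. At $k_0r_0=1$ the best possible order is $\delta^{\nu/(3\nu+1)}$, and their iteration with the balancing principle attains it for every $\nu>0$, without saturation. For $k_0r_0>1$ no rate can be guaranteed, even for smooth strictly monotone operators. We also determine the order of the optimal error uniformly as $k_0r_0$ increases to $1$. The lower bounds are proved in separable infinite-dimensional spaces, and require that the source condition allow distances beyond $\max\{r_0,1/k_0\}$.

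**Keywords:** Nonlinear ill-posed equations, monotone operators, Lavrentiev regularization, lower bounds, saturation, adaptive method

**MSC 2020:** 47J06, 47H05, 65J15, 65J20

## 1 Introduction

Let $X$ be a real Hilbert space and let $F:D(F)\subseteq X\to X$ be monotone. We are concerned with recovering a solution $x^\dagger$ of

$$F(x)=y \tag{1.1}$$

from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Given an initial guess $x_0$, Lavrentiev regularization replaces (1.1) by

$$F(x)+\alpha(x-x_0)=y^\delta . \tag{1.2}$$

Semenova [10] solved (1.2) by the derivative-free iteration

$$x^\delta_{n+1,\alpha}=x^\delta_{n,\alpha}-\beta\big[F(x^\delta_{n,\alpha})+\alpha(x^\delta_{n,\alpha}-x_0)-y^\delta\big],\qquad x^\delta_{0,\alpha}=x_0. \tag{1.3}$$

The classical analysis of (1.2), due to Tautenhahn [13], places a nonlinearity condition and a source condition at $x^\dagger$. It needs no bound on the size of the nonlinearity constant. Rates under variational source conditions and conditional stability are given in [1, 7]. For linear ill-posed problems the method saturates at the order $\delta^{1/2}$ (see [9]). The recent paper [12] treats operators with self-adjoint derivatives, again with a source condition at $x^\dagger$.

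Since $x^\dagger$ is unknown, Shubha, George and Jidesh [11] and George and Nair [5] stated both conditions in terms of $F'(x_0)$. In [5] it is also shown that $\beta$ can be chosen independently of $\alpha$ when the derivatives are self-adjoint; see [4] for a related method in Hilbert scales. The error analysis in [5] requires

$$q:=k_0r_0<1,\qquad r_0:=\|x^\dagger-x_0\|, \tag{1.4}$$

where $k_0$ is the nonlinearity constant. This restriction enters when a term is absorbed into the left-hand side of an inequality. In view of [13], one might expect a better proof to remove it.

Our aim is to show that (1.4) is a true threshold, and to find out what happens at the threshold. Consider the operators of [5], with $\|F'(x)\|\le\beta_0$, and the source condition $x_0-x^\dagger=\gamma F'(x_0)^\nu v$, $\|v\|\le1$. This condition forces $r_0\le\gamma\beta_0^\nu$. For the lower bounds we therefore assume $k_0\gamma\beta_0^\nu>\max\{1,q\}$, and we take $X$ separable and infinite-dimensional. We prove the following.

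1. For small $\delta$, uniformly in $q\in[1/2,1]$, the least worst-case error of any method has the order
$$\min\Big\{\Big(\frac{\delta}{1-q}\Big)^{\frac{\nu}{\nu+1}},\ \delta^{\frac{\nu}{3\nu+1}}\Big\}. \tag{1.5}$$
For $\nu\le1$, iteration (1.3) with the balancing principle attains this order (Theorems 4.2 and 5.2).

2. At $q=1$ the same algorithm is order optimal for **every** $\nu>0$. For $\nu>1$, Lavrentiev regularization is order optimal exactly when $1-q=O(\delta^{2\nu/(3\nu+1)})$ (Theorem 4.2 and Corollary 5.4).

3. At $q=1$ the order (1.5) cannot be improved even if the constant may depend on $F$ and $x^\dagger$. For every $q>1$ and every prescribed rate, there is a smooth strictly monotone $F$ for which every method misses that rate at some admissible solution (Theorem 5.5).

Most of these results are proved for general source functions. We know of no earlier lower bound showing that (1.4) is necessary, and of no earlier rate at $q=1$ under these hypotheses.

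The upper bounds come from comparing the nonlinear equation (1.2) with the linear flow $\exp(-tF'(x_0))$ of asymptotic regularization, which does not saturate (cf. [3]). The lower bounds come from a construction of gradient operators that degenerate along short chords of the sphere $k_0\|x-x_0\|=1$. The final steps use standard arguments: the balancing principle of Pereverzev and Schock [8], indistinguishable pairs of solutions (cf. [3]), and the choice of signs familiar from individual lower bounds in statistics (cf. [6, Chapter 3]).

Section 2 recalls the method and proves the comparison estimate. Section 3 derives error bounds from it, and Section 4 treats the choice of the parameter. Section 5 contains the lower bounds and examples.

## 2 The method and a comparison estimate

Let $r\ge2(r_0+1)$. Throughout, $F$ is monotone and satisfies the conditions of [5]:

(i) $\overline{B(x_0,r)}\subseteq D(F)$,

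(ii) $F$ is Fréchet differentiable on this ball, with self-adjoint derivatives,

(iii) $\|F'(x)\|\le\beta_0$ on this ball.

We write $A:=F'(x_0)$. Let $x_\alpha^\delta$ denote the solution of (1.2) for $\alpha\ge\delta$, and let $x_\alpha$ denote the solution with exact data for $\alpha>0$. Fix $\bar\alpha>0$ and take $\beta:=1/(\beta_0+\bar\alpha)$ in (1.3). The following facts are known (see [13] and [5, Lemma 2.1, Theorem 2.3]). They do not use (1.4).

**Lemma 2.1.** *The elements $x_\alpha$ and $x_\alpha^\delta$ exist, are unique, and satisfy*

$$\|x_\alpha-x^\dagger\|^2\le\langle x_0-x^\dagger,x_\alpha-x^\dagger\rangle,\qquad \|x^\delta_\alpha-x_\alpha\|\le\frac\delta\alpha .$$

*For $\delta\le\alpha<\bar\alpha$, the iterates (1.3) stay in $\overline{B(x_0,r)}$, and*

$$\|x^\delta_{n,\alpha}-x^\delta_\alpha\|\le(r_0+1)(1-\beta\alpha)^n .$$

Our nonlinearity condition is [5, Assumption 3.1].

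**Assumption 2.2.** There is $k_0>0$ such that, for all $x\in\overline{B(x_0,r)}$ and $v\in X$, some $\Phi\in X$ satisfies

$$[F'(x)-A]v=A\Phi,\qquad \|\Phi\|\le k_0\|x-x_0\|\,\|v\| .$$

Under (ii), this assumption is equivalent to

$$\|[F'(x)-A]h\|\le k_0\|x-x_0\|\,\|Ah\|\qquad\text{for all }x\in\overline{B(x_0,r)},\ h\in X. \tag{2.1}$$

Indeed, (2.1) follows from $\langle[F'(x)-A]h,v\rangle=\langle Ah,\Phi\rangle$. The converse is Douglas' factorization argument [2]. If $B$ is self-adjoint and $\|Bh\|\le K\|Ah\|$ for all $h$, then $Ah\mapsto Bh$ extends to an operator $Q$ with $\|Q\|\le K$, and $B=QA=AQ^*$.

**Lemma 2.3.** *Let Assumption 2.2 hold. For $x,x'\in B(x_0,r)$ put $x(t):=x'+t(x-x')$ and*

$$M:=\int_0^1F'(x(t))\,dt,\qquad m:=1-k_0\int_0^1\|x(t)-x_0\|\,dt .$$

*Then $M$ is positive and self-adjoint, $F(x)-F(x')=M(x-x')$, and $M=AR$ with a bounded operator $R$. For all $h\in X$,*

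$$\langle Rh,h\rangle\ge m\|h\|^2,\qquad \|Mh\|\ge m\|Ah\| .$$

*Further,*

$$m\ge\frac12-\frac{k_0^2}{4}\big(\|x-x_0\|^2+\|x'-x_0\|^2\big)+\frac{k_0^2}{12}\|x-x'\|^2 . \tag{2.2}$$

*Proof.* The first two assertions follow from monotonicity, (ii) and the fundamental theorem of calculus. Integrating (2.1) gives

$$\|(M-A)h\|\le(1-m)\|Ah\|.$$

Hence $\|Mh\|\ge m\|Ah\|$, and the factorization above gives $M=AR$ with $\|R-I\|\le1-m$. For (2.2), use $1-s\ge(1-s^2)/2$ and integrate the identity

$$\|x(t)-x_0\|^2=t\|x-x_0\|^2+(1-t)\|x'-x_0\|^2-t(1-t)\|x-x'\|^2 . \qquad\square$$

The next theorem is the main estimate. It involves no source condition, and it remains valid at $q=1$.

**Theorem 2.4.** *Let Assumption 2.2 hold with $k_0r_0\le q\le1$. For each $\alpha>0$ there is a linear operator $S_\alpha$ with*

$$\|S_\alpha\|\le1,\qquad (1-q)\|S_\alpha A\|\le\alpha, \tag{2.3}$$

*such that, for all $T\ge0$,*

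$$\|x_\alpha-x^\dagger\|\le\big\|S_\alpha\exp(-TA)(x_0-x^\dagger)\big\|+\frac1{k_0}\sqrt{\frac{3\alpha T}{2}} . \tag{2.4}$$

*Proof.* Put $w:=x_0-x^\dagger$, $e:=x_\alpha-x^\dagger$ and $s:=\langle w,e\rangle$. If $e=0$, take $S_\alpha=0$. Otherwise Lemma 2.1 gives $s\ge\|e\|^2>0$, so that

$$\|x_\alpha-x_0\|^2=r_0^2-2s+\|e\|^2\le r_0^2 .$$

Apply Lemma 2.3 to $x_\alpha$ and $x^\dagger$. Both points lie in $\overline{B(x_0,r_0)}$, so $m\ge1-q$. By (2.2), we also have

$$m\ge\frac{1-k_0^2r_0^2}{2}+k_0^2\Big(\frac s2-\frac{\|e\|^2}{6}\Big)\ge\frac{k_0^2s}{3}>0 . \tag{2.5}$$

Let $N:=M+\alpha I$ and $S_\alpha:=\alpha N^{-1}$. Then $\|S_\alpha\|\le1$, and the equation for $x_\alpha$ reads $e=S_\alpha w$.

We claim that

$$\langle N^{-1}Az,z\rangle\ge m\|N^{-1}Az\|^2\qquad\text{for all }z\in X. \tag{2.6}$$

Let $h:=N^{-1}Az$. Since $M=AR$, we have $\alpha h=A(z-Rh)$. Therefore

$$\alpha\langle h,z-Rh\rangle=\langle A(z-Rh),z-Rh\rangle\ge0 ,$$

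and so $\langle h,z\rangle\ge\langle Rh,h\rangle\ge m\|h\|^2$. This proves (2.6). It follows that $\|N^{-1}A\|\le1/m$, which gives (2.3).

Now let $w(t):=\exp(-tA)w$ and $V(t):=\langle N^{-1}w(t),w(t)\rangle\ge0$. As $N$ is self-adjoint, (2.6) yields

$$V'(t)=-2\langle N^{-1}Aw(t),w(t)\rangle\le-2m\|N^{-1}w'(t)\|^2 .$$

The initial value is $V(0)=s/\alpha$. The same quantity $s$ bounds $m$ from below in (2.5), so

$$\int_0^T\|N^{-1}w'(t)\|^2\,dt\le\frac{s}{2m\alpha}\le\frac{3}{2k_0^2\alpha}.$$

Finally,

$$e=S_\alpha w(T)-\alpha\int_0^TN^{-1}w'(t)\,dt ,$$

and the Cauchy–Schwarz inequality gives (2.4). □

## 3 Error bounds up to the threshold

We allow source functions of any finite order.

**Assumption 3.1.** The function $\varphi$ is an increasing homeomorphism of $[0,\infty)$, and for some $p\ge1$ and $c_\varphi\ge1$,

$$\varphi(\theta\lambda)\le c_\varphi\theta^p\varphi(\lambda)\qquad\text{for all }\theta\ge1,\ \lambda>0. \tag{3.1}$$

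Moreover, $x_0-x^\dagger=\varphi(A)v$ for some $v$ with $\|v\|\le1$.

The functions in [5, Assumption 3.2], continued proportionally to $\lambda$ beyond their interval of definition, satisfy (3.1) with $p=1$ and $c_\varphi=2$. The Hölder function $\varphi(\lambda)=\gamma\lambda^\nu$ satisfies it with $p=\max\{1,\nu\}$.

For $0\le q\le1$ define

$$\Theta_q(\eta):=(1-q+k_0^2\eta^2)\,\varphi^{-1}(\eta),\qquad \Psi_q(\eta):=\eta\,\Theta_q(\eta).$$

Both functions are increasing homeomorphisms of $[0,\infty)$, and

$$\Psi_q^{-1}(K\delta)\le\max\{1,K\}\,\Psi_q^{-1}(\delta)\qquad\text{for }K>0. \tag{3.2}$$

In the Hölder case, $\Psi_q^{-1}(\delta)$ has the order (1.5).

From now on, $c$, $C$ and $\delta_0$ denote positive constants depending only on $\varphi$, $k_0$, $\beta_0$ and $\bar\alpha$. In particular, they are independent of $q\le1$. The symbol $\asymp$ denotes two-sided bounds with such constants. A quotient with denominator $1-q=0$ is read as $+\infty$.

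**Theorem 3.2.** *Let Assumptions 2.2 and 3.1 hold with $k_0r_0\le q\le1$, and let $\alpha>0$.*

*(a) For every $p$, we have $\|x_\alpha-x^\dagger\|\le C\,\Theta_1^{-1}(\alpha)$.*

*(b) If $p=1$, then $\|x_\alpha-x^\dagger\|\le C\,\Theta_q^{-1}(\alpha)$.*

*(c) If $\varphi(\lambda)=\gamma\lambda^\nu$ with $\nu>1$, then*

$$\|x_\alpha-x^\dagger\|\le C\min\Big\{\alpha^{\frac{\nu}{2\nu+1}},\ \Big(\frac{\alpha^\nu}{1-q}\Big)^{\frac1{2\nu-1}},\ \frac{\alpha}{1-q}\Big\}.$$

*Proof.* Let $\eta>0$ and $\lambda:=\varphi^{-1}(\eta)$. By (3.1),

$$\sup_{t\ge0}\exp(-t/\lambda)\varphi(t)\le C\eta.$$

Taking $T=1/\lambda$ in (2.4), we obtain

$$\|x_\alpha-x^\dagger\|\le C\eta\qquad\text{whenever }\alpha\le2k_0^2\eta^2\lambda . \tag{3.3}$$

The choice $\eta=\Theta_1^{-1}(\alpha)$ proves (a).

For (b), take $\eta=\Theta_q^{-1}(\alpha)$. If $1-q\le k_0^2\eta^2$, then (3.3) applies. Otherwise $\alpha\le2(1-q)\lambda$, and (2.3) gives $\|S_\alpha(A+\lambda I)\|\le3\lambda$. Since $p=1$,

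$$\|(A+\lambda I)^{-1}\varphi(A)\|\le c_\varphi\eta/\lambda.$$

Thus (2.4) with $T=0$ gives $\|x_\alpha-x^\dagger\|\le3c_\varphi\eta$.

In (c), the first bound is (a). For $q<1$, (2.3) and (2.4) yield

$$\|x_\alpha-x^\dagger\|\le\frac{\gamma\alpha}{1-q}\|A^{\nu-1}\exp(-TA)\|+C\sqrt{\alpha T}.$$

The choice $T=0$ gives the third bound. For the second, use $\|A^{\nu-1}\exp(-TA)\|\le CT^{1-\nu}$ and choose $T$ with $T^{\nu-1/2}=\sqrt\alpha/(1-q)$. □

**Remark 3.3.** For $q<1$, [5, Theorem 3.3] gives the bound $\varphi(\alpha)/(1-q)$. Part (b) implies the bound $C\varphi(\alpha/(1-q))$, so the factor $1/(1-q)$ moves inside the source function. Part (a) stays finite as $q\to1$.

## 4 Choice of the parameter and stopping rules

We keep the stopping rule of [5]. For $\delta\le\alpha<\bar\alpha$, let $\tilde x^\delta_\alpha$ be the iterate (1.3) with index

$$n_{\alpha,\delta}:=\min\{n\in\mathbb N:\alpha(1-\beta\alpha)^n\le\delta\}.$$

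If $k_0r_0\le1$, Lemma 2.1 gives

$$\|\tilde x^\delta_\alpha-x^\dagger\|\le\|x_\alpha-x^\dagger\|+\kappa\frac\delta\alpha,\qquad\kappa:=2+\frac1{k_0}. \tag{4.1}$$

The same estimate holds for $x_\alpha^\delta$.

### 4.1 An a priori choice

In the three cases of Theorem 3.2, define $\eta_\delta$ by

$$\text{(a) }\ \eta_\delta:=\Psi_1^{-1}(\delta),\qquad\text{(b) }\ \eta_\delta:=\Psi_q^{-1}(\delta),\qquad\text{(c) }\ \eta_\delta:=\ell_q(\delta),$$

where

$$\ell_q(\delta):=\min\Big\{\delta^{\frac{\nu}{3\nu+1}},\ \Big(\frac{\delta^\nu}{1-q}\Big)^{\frac1{3\nu-1}},\ \Big(\frac{\delta}{1-q}\Big)^{\frac12}\Big\}. \tag{4.2}$$

Each bound in Theorem 3.2 increases with $\alpha$. Substituting $\alpha=\delta/\eta_\delta$ therefore shows that

$$\|x_\alpha-x^\dagger\|\le C\eta_\delta\qquad\text{for }0<\alpha\le\delta/\eta_\delta . \tag{4.3}$$

Both $\eta_\delta$ and $\delta/\eta_\delta$ tend to zero with $\delta$, uniformly in $q$. In cases (a) and (b), this follows from $\eta_\delta\le\Psi_1^{-1}(\delta)$ and $\delta/\eta_\delta\le\Theta_0(\eta_\delta)$. In case (c), it follows from $\delta^{1/2}\le\eta_\delta\le\delta^{\nu/(3\nu+1)}$ for $\delta\le1$. Hence $\delta\le\delta/\eta_\delta<\bar\alpha$ for small $\delta$, and (4.1) gives the following result.

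**Theorem 4.1.** *In each case of Theorem 3.2, the choice $\alpha=\delta/\eta_\delta$ yields*

$$\max\{\|\tilde x^\delta_\alpha-x^\dagger\|,\ \|x^\delta_\alpha-x^\dagger\|\}\le C\eta_\delta\qquad\text{for }0<\delta\le\delta_0 .$$

### 4.2 An adaptive choice

The balancing principle of [8] gives the same accuracy without knowledge of $\varphi$ or $q$. For those $i\ge0$ with $\alpha_i:=2^i\delta<\bar\alpha$, write $\tilde x_i:=\tilde x^\delta_{\alpha_i}$. Let

$$k:=\max\Big\{i:\|\tilde x_i-\tilde x_j\|\le4\kappa\frac{\delta}{\alpha_j}\ \text{ for }j=0,\dots,i\Big\}.$$

**Theorem 4.2.** *In each case of Theorem 3.2,*

$$\|\tilde x_k-x^\dagger\|\le C\eta_\delta\qquad\text{for }0<\delta\le\delta_0.$$

*In particular, for $\varphi(\lambda)=\gamma\lambda^\nu$ with any $\nu>0$, the condition $k_0r_0\le1$ suffices for*

$$\|\tilde x_k-x^\dagger\|\le C\delta^{\frac{\nu}{3\nu+1}} .$$

*Proof.* Let $K\ge1$ be a valid constant in (4.3). For small $\delta$ we have $\delta\le\delta/(K\eta_\delta)<\bar\alpha$. So there is a largest index $l$ with $\alpha_l\le\delta/(K\eta_\delta)$, and $\delta/\alpha_l<2K\eta_\delta$.

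For $j\le l$, (4.1) and (4.3) give $\|\tilde x_j-x^\dagger\|\le2\kappa\delta/\alpha_j$. The triangle inequality then shows that $k\ge l$. Consequently,

$$\|\tilde x_k-x^\dagger\|\le\|\tilde x_k-\tilde x_l\|+\|\tilde x_l-x^\dagger\|\le6\kappa\frac{\delta}{\alpha_l}\le12\kappa K\eta_\delta . \qquad\square$$

## 5 Lower bounds and examples

In this section $X$ is separable and infinite-dimensional, $\varphi$ is as in Assumption 3.1, and

$$k_0\varphi(\beta_0)>\max\{1,q\}. \tag{5.1}$$

The source condition implies $r_0\le\varphi(\beta_0)$. Thus (5.1) says that this condition alone does not confine $k_0r_0$ to $[0,\max\{1,q\}]$.

Let $\mathcal F_q$ be the class of monotone operators satisfying (i)–(iii) and Assumption 2.2 with $r=2(q/k_0+1)$. Our examples will satisfy these conditions on all of $X$. For $F\in\mathcal F_q$ put

$$\mathcal M_q(F):=\{x:\ x_0-x=\varphi(F'(x_0))v,\ \|v\|\le1,\ k_0\|x-x_0\|\le q\}.$$

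The least worst-case error is

$$E_q(\delta):=\sup_{F\in\mathcal F_q}\ \inf_{\mathcal R}\ \sup\big\{\|\mathcal R(y^\delta)-x^\dagger\|:\ x^\dagger\in\mathcal M_q(F),\ \|y^\delta-F(x^\dagger)\|\le\delta\big\}.$$

Here $\mathcal R:X\to X$ is an arbitrary map, which may use full knowledge of $F$, $\varphi$, $q$ and $\delta$. The worst-case error of Lavrentiev regularization, with the best parameter chosen for each solution and each datum, is

$$L_q(\delta):=\sup\Big\{\inf_{\alpha\ge\delta}\|x_\alpha^\delta-x^\dagger\|:\ F\in\mathcal F_q,\ x^\dagger\in\mathcal M_q(F),\ \|y^\delta-F(x^\dagger)\|\le\delta\Big\}.$$

In the proofs we take $x_0=0$ and $k_0=1$. This is achieved by passing to $k_0F(x_0+\cdot/k_0)$, $k_0\varphi$ and $k_0\delta$. Using (5.1), we fix $\lambda_0\in(0,\beta_0)$ and $\sigma\in(0,1)$ with

$$\frac{\max\{1,q\}^2}{\varphi(\lambda_0)^2}+\sigma^2=1 . \tag{5.2}$$

For $q\le1$ these numbers do not depend on $q$.

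### 5.1 Adding a degenerate direction

Fix an even nonnegative $C^\infty$ kernel $J$ with support in $[-1,1]$ and integral $1$. Let $\zeta_0$ be the even $C^1$ function with $\zeta_0(0)=0$ and

$$\zeta_0''(u)=\begin{cases}1,&|u|<2\ \text{ or }\ 6<|u|<8,\\-1,&2<|u|<6,\\0,&|u|>8.\end{cases}$$

Then $\zeta:=J*\zeta_0$ is supported in $[-9,9]$, and

$$0\le\zeta\le4,\qquad|\zeta'|\le2,\qquad|\zeta''|\le1,\qquad\zeta'(u)=u\ \text{ for }|u|\le1 .$$

For $0<\mu\le1/8$ and $0<b\le4\mu$, let $a$ be the convolution of $\mu^{-1}J(\cdot/\mu)$ with the function

$$\rho\mapsto\min\{(2\rho-1)_+,\ (1-2\mu)\rho_+,\ 1-b\}.$$

Then $a(\rho)=0$ for $\rho\le1/4$, and for $\rho\ge0$,

$$0\le a(\rho)\le\min\{1-b,(1-2\mu)\rho\},\qquad 0\le a'\le2,\qquad |a''|\le2\|J'\|_{L^1}/\mu .$$

Moreover,

$$a(\rho)=1-b\ \text{ and }\ a'(\rho)=0\quad\text{if }\rho\ge1+4\mu,\ \text{ or if }b=4\mu\text{ and }\rho\ge1-\mu. \tag{5.3}$$

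Let $Z$ be a Euclidean space, and let $\lambda,\varepsilon>0$ and $\xi\ge0$. On $Z\oplus\mathbb R$ define the smooth function

$$f(z,u):=\lambda\varepsilon^2a(\rho(z))\,\zeta\Big(\frac{u-\xi}{\varepsilon}\Big),\qquad\rho(z):=\big(\|z\|^2+(\xi-9\varepsilon)_+^2\big)^{1/2}. \tag{5.4}$$

Let $B$ be a positive definite self-adjoint operator on $Z$, and let $g\in C^\infty(Z)$. We say that $(B,g)$ has *margin* $\mu_*\in(0,1]$ if

$$\|g''(z)h\|\le(1-\mu_*)\|z\|\,\|Bh\|\qquad\text{for all }z,h\in Z .$$

In that case $B-\nabla g$ has derivative $B$ at the origin and satisfies (2.1).

**Lemma 5.1.** *There is an absolute constant $c_0\in(0,1/512]$ with the following property. Suppose that $(B,g)$ has margin $\mu_*$, and that*

$$B\ge\lambda I,\qquad\mu\le\mu_*/8,\qquad\varepsilon^2\le c_0\mu_*\mu .$$

*Then $(B\oplus\lambda,\ g+f)$ has margin $\mu$. Further, $\|f''\|\le2\lambda$, and at every point*

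$$\lambda k^2-\langle f''\cdot(h,k),(h,k)\rangle\ge\lambda\big(bk^2-\tfrac12\|h\|^2\big)\qquad\text{for all }(h,k)\in Z\oplus\mathbb R. \tag{5.5}$$

*Proof.* At a point $x=(z,u)$ in the support of $f$, we have $|u|\ge(\xi-9\varepsilon)_+$, and hence

$$1/4\le\rho(z)\le\|x\|.$$

Also $\|\nabla\rho\|\le1$ and $\|\rho''\|\le4$ there. A nonnegative $C^2$ function $H$ on $\mathbb R$ satisfies $H'^2\le2H\sup|H''|$, and we apply this to $H=1-b-a$. With an absolute constant $C_0\ge1$, we obtain

$$\|f_{zz}\|\le\frac{C_0\lambda\varepsilon^2}{\mu},\quad\|f_{zu}\|\le2\lambda\varepsilon a'\le4\lambda\varepsilon,\quad|f_{uu}|\le\lambda a,\quad a'^2\le\frac{C_0}{\mu}(1-b-a).$$

Take $c_0:=1/(512C_0)$. The bound $\|f''\|\le2\lambda$ follows at once.

Outside the support of $f$, the margin inequality is inherited from $(B,g)$. Consider a point $x$ in the support, and recall that $\lambda\|h\|\le\|Bh\|$. The norms of the two components of $(g+f)''(x)(h,k)$ are bounded by the entries of

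$$W\begin{pmatrix}\|Bh\|\\ \lambda|k|\end{pmatrix},\qquad W:=\begin{pmatrix}(1-\mu_*)\|x\|+C_0\varepsilon^2/\mu&4\varepsilon\\4\varepsilon&(1-2\mu)\|x\|\end{pmatrix}.$$

Since $\|x\|\ge1/4$, the diagonal entries of $(1-\mu)\|x\|I-W$ are at least $\mu_*/8$ and $\mu/4$. Their product is at least $16\varepsilon^2$, so this matrix is positive semidefinite. As $W$ is symmetric with nonnegative entries, its norm is its largest eigenvalue. Thus $\|W\|\le(1-\mu)\|x\|$, which is the required margin.

Finally, the left-hand side of (5.5) is at least

$$\lambda\Big[(1-a)k^2-4\varepsilon a'\|h\||k|-\frac{C_0\varepsilon^2}{\mu}\|h\|^2\Big].$$

The bound on $a'^2$ gives

$$4\varepsilon a'\|h\||k|\le(1-b-a)k^2+\frac{4C_0\varepsilon^2}{\mu}\|h\|^2 .$$

Since $5C_0c_0\le1/2$, we obtain (5.5). □

### 5.2 Worst-case errors for $q\le1$

The next two theorems use the same family of operators. Given $q\in[1/2,1]$, $\eta\in(0,1]$ and a constant $0<\theta\le\min\{\sigma,\sqrt{c_0}\}$, put

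$$\mu:=2(1-q+\eta^2),\qquad b:=4\mu,\qquad\varepsilon:=\theta\eta .$$

Note that $\theta<1/16$. Let $\xi\ge0$ and

$$0<\lambda\le\min\{\lambda_0,(\beta_0-\lambda_0)/2\}. \tag{5.6}$$

If $\mu\le1/8$, define $f$ by (5.4) with $Z=\mathbb R$. If $\mu>1/8$, put $a:=0$ and $f:=0$. In both cases,

$$a'(\rho)=0\ \text{ for }\rho\ge1-\mu,\qquad 1-a(\rho)\le8\mu+2(1-\mu-\rho)_+ . \tag{5.7}$$

Write $X=\mathbb R^2\oplus X'$. Fix an injective compact positive self-adjoint operator $A'$ on $X'$ with $\|A'\|\le\beta_0$, and define

$$F(t,u,x'):=\big(\lambda_0t-f_t(t,u),\ \lambda u-f_u(t,u),\ A'x'\big). \tag{5.8}$$

This operator is strictly monotone and belongs to $\mathcal F_q$. For $f=0$ this is clear. Otherwise it follows from Lemma 5.1, applied to the pair $(\lambda_0,0)$, which has margin $1$.

**Theorem 5.2.** *Under (5.1), for $1/2\le q\le1$ and $0<\delta\le\delta_0$,*

$$E_q(\delta)\asymp\Psi_q^{-1}(\delta).$$

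*Proof.* Put $\eta:=\Psi_q^{-1}(\delta)$ and $\lambda:=\varphi^{-1}(\eta)$, so that $\delta=\eta(1-q+\eta^2)\lambda$.

For the upper bound, let $\mathcal R(y^\delta)$ be any $x\in\mathcal M_q(F)$ with $\|F(x)-y^\delta\|\le\delta$. Then $e:=x-x^\dagger=\varphi(A)v$ with $\|v\|\le2$. If $\|e\|\ge\eta$, Lemma 2.3 gives

$$m\ge(1-q+\eta^2)/12,\qquad m\|Ae\|\le2\delta .$$

Splitting the spectrum of $A$ at $\lambda$, we get $\|e\|\le2\varphi(\lambda)+\|Ae\|/\lambda\le26\eta$.

For the lower bound, take $\delta_0$ so small that $\eta\le1$ and (5.6) holds. This is possible uniformly in $q$, because $\eta\le\Psi_1^{-1}(\delta)$. Use (5.8) with $\xi=0$, and let

$$x_\pm:=(t,\pm\varepsilon,0),\qquad t:=\sqrt{q^2-\varepsilon^2}\ge q-2\varepsilon^2\ge1-\mu .$$

Both points have norm $q$. They satisfy the source condition by (5.2), since $\varepsilon/\varphi(\lambda)=\theta\le\sigma$. By (5.7),

$$F(x_\pm)=\big(\lambda_0t,\ \pm\lambda(1-a(t))\varepsilon,\ 0\big),\qquad\lambda(1-a(t))\varepsilon\le8\lambda\mu\varepsilon=16\theta\delta\le\delta .$$

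Thus $(\lambda_0t,0,0)$ is an admissible datum for both points. Every method has error at least $\varepsilon=\theta\eta$ at one of them. □

Together with Theorem 4.2, this shows that the adaptive iteration is order optimal uniformly in $q\in[1/2,1]$ if $p=1$. At $q=1$ it is order optimal for every $p$. We next show that the bound in case (c) is also sharp for Lavrentiev regularization.

**Theorem 5.3.** *Let $\varphi(\lambda)=\gamma\lambda^\nu$ with $\nu>1$, and assume (5.1). Then, for $1/2\le q\le1$ and $0<\delta\le\delta_0$,*

$$L_q(\delta)\asymp\ell_q(\delta).$$

*Proof.* The upper bound is contained in Theorem 4.1. For the lower bound, let $\delta\le1$ and $\eta:=\ell_q(\delta)\le1$. Use (5.8) with

$$d:=\min\{1,\mu/\eta\}\ge\eta,\qquad\xi:=\theta d\ge\varepsilon,\qquad\lambda:=\varphi^{-1}(\xi/\sigma).$$

We fix $\theta$ so small that (5.6) holds for all $d\le1$. Let

$$x^\dagger:=(t^\dagger,\xi,0),\qquad t^\dagger:=\sqrt{q^2-\xi^2}\in[1/4,1].$$

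Then $x^\dagger\in\mathcal M_q(F)$ by (5.2). Moreover,

$$\rho(t^\dagger)^2\ge q^2-18\xi\varepsilon\ge q^2-18\theta^2\mu ,$$

so $\rho(t^\dagger)\ge q-36\theta^2\mu\ge1-\mu$. Hence $F(x^\dagger)=(\lambda_0t^\dagger,\lambda\xi,0)$.

Choose a unit eigenvector $e'$ of $A'$ with eigenvalue at most $\delta/\eta$, and put $y^\delta:=F(x^\dagger)+\delta e'$. If $\alpha\le\delta/\eta$, the component of $x^\delta_\alpha-x^\dagger$ along $e'$ is at least $\eta/2$.

Now let $\alpha>\delta/\eta$, and write $x_\alpha^\delta=(t,u,x')$. We may assume $\|x^\delta_\alpha-x^\dagger\|<\varepsilon/2$, since otherwise the required bound holds. Then $t>0$ and $u\ge\xi/2$.

Since $f_t(t,u)\ge0$, the first component of (1.2) gives $(\lambda_0+\alpha)t\ge\lambda_0t^\dagger$. Therefore $t\ge t^\dagger-\alpha/\lambda_0$, and so $\rho(t)\ge1-\mu-\alpha/\lambda_0$. By (5.7),

$$\lambda\big(1-a(\rho(t))\big)\le8\lambda\mu+2\alpha .$$

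The second component of (1.2) is $\lambda(1-a(\rho(t)))(\xi-u)=\alpha u$. It follows that

$$|u-\xi|\ge\frac{\alpha\xi}{16\lambda\mu+4\alpha}\ge c\min\Big\{\eta,\ \frac{\delta\,d^{1-1/\nu}}{\eta\mu}\Big\}.$$

It remains to check that $\eta^2\mu\,d^{1/\nu-1}\le C\delta$. By (4.2), each of

$$\eta^{3+1/\nu},\qquad\eta^{3-1/\nu}(1-q)^{1/\nu},\qquad\eta^2(1-q)$$

is at most $\delta$. If $d=\mu/\eta$, the expression to be bounded is $\eta^{3-1/\nu}\mu^{1/\nu}$, and the first two estimates suffice. If $d=1$, it equals $2\eta^2(1-q)+2\eta^4\le4\delta$. □

**Corollary 5.4.** *Under the hypotheses of Theorem 5.3, the ratio $L_q(\delta)/E_q(\delta)$ is bounded on a set of pairs $(q,\delta)$ if and only if $(1-q)\delta^{-2\nu/(3\nu+1)}$ is bounded on that set.*

*Proof.* Put $\eta_*:=\delta^{\nu/(3\nu+1)}$ and $K:=\max\{1,(1-q)/\eta_*^2\}$. Theorems 5.2 and 5.3 give

$$E_q(\delta)\asymp\eta_*K^{-\nu/(\nu+1)},\qquad c\,\eta_*K^{-1/2}\le L_q(\delta)\le C\eta_* .$$

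The claim follows because $\nu/(\nu+1)>1/2$. □

### 5.3 A fixed equation with $q\ge1$

The operators above depend on $\delta$. Repeated use of Lemma 5.1 gives a single operator, and for each method a single solution, at which the loss occurs.

**Theorem 5.5.** *Let $q\ge1$ and assume (5.1). Let $\omega$ be a positive function such that, as $\delta\to0$,*

$$\omega(\delta)=o\big(\Psi_1^{-1}(\delta)\big)\ \text{ if }q=1,\qquad\omega(\delta)\to0\ \text{ if }q>1 .$$

*Then there is a strictly monotone $C^1$ operator $F:X\to X$, with compact derivatives and satisfying (ii), (iii) and Assumption 2.2 on all of $X$, that has the following property. For every family of maps $\mathcal R_\delta:X\to X$ there is $x^\dagger\in\mathcal M_q(F)$ with $k_0\|x^\dagger-x_0\|=q$ and*

$$\limsup_{\delta\to0}\ \frac1{\omega(\delta)}\sup_{\|y^\delta-F(x^\dagger)\|\le\delta}\|\mathcal R_\delta(y^\delta)-x^\dagger\|=\infty .$$

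*If $q>1$, then $F$ can be chosen in $C^\infty$, with bounded derivatives of every positive order.*

*Proof.* **The parameters.** Put $\mu_0=b_0=1$. For $j\ge1$ we choose positive numbers satisfying

$$\mu_j\le\frac{\mu_{j-1}}8,\qquad\varepsilon_j^2=c_0\mu_{j-1}\mu_j,\qquad b_j\le4\mu_j,\qquad\lambda_j\le\min\Big\{\frac{\lambda_{j-1}b_{j-1}}2,\frac{\beta_0-\lambda_0}{2^{j+1}}\Big\}. \tag{5.9}$$

With

$$d_j:=\min\{\varepsilon_j,2^{-j}\sigma\varphi(\lambda_j)\},\qquad \delta_j:=2b_j\lambda_jd_j,$$

we also require

$$j\,\omega(\delta_j)\le d_j . \tag{5.10}$$

If $q=1$, regard $\lambda_j$ as the free parameter and set

$$\varepsilon_j:=2^{-j}\sigma\varphi(\lambda_j),\qquad\mu_j:=\frac{\varepsilon_j^2}{c_0\mu_{j-1}},\qquad b_j:=4\mu_j .$$

Then $\delta_j=K_j\Psi_1(\varphi(\lambda_j))$, where $K_j$ does not depend on $\lambda_j$. By (3.2), $\Psi_1^{-1}(\delta_j)/d_j$ stays bounded as $\lambda_j\to0$. Hence (5.9) and (5.10) hold for sufficiently small $\lambda_j$.

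If $q>1$, first choose $\mu_j\le\min\{\mu_{j-1}/8,(q-1)/5\}$, which fixes $\varepsilon_j$. Next choose $\lambda_j$ as in (5.9), and so small that the derivatives of orders $2,\dots,j+1$ of the function (5.4), with $\xi=0$, are bounded by $2^{-j}$. This can be done uniformly in $b_j$, because the derivatives of $a$ have bounds depending only on $\mu_j$ and their order. Finally choose $b_j\le4\mu_j$ so small that (5.10) holds.

**The operator.** Identify $X$ with $\ell^2(\mathbb N_0)$, and let $P_j$ be the projection onto the coordinates $0,\dots,j$. Let $f_j$ be the function (5.4) with the $j$-th parameters and $\xi=0$, where $z=P_{j-1}x$ and $u$ is the $j$-th coordinate of $x$. Define

$$A:=\operatorname{diag}(\lambda_0,\lambda_1,\dots),\qquad F(x):=Ax-\sum_{j\ge1}\nabla f_j(x).$$

Lemma 5.1 applies inductively, starting from the pair $(\lambda_0,0)$. It gives $\|f_j''\|\le2\lambda_j$ and

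$$\Big\|\sum_{j=1}^nf_j''(x)h\Big\|\le\|x\|\,\|Ah\|\qquad\text{for all }n .$$

Each $f_j$ vanishes near the origin, so the series defining $F$ converges locally uniformly. Thus $F$ is $C^1$, its derivatives are compact and self-adjoint, $\|F'\|\le\beta_0$, $F'(0)=A$, and (2.1) holds. For $q>1$, the choice of $\lambda_j$ gives the asserted smoothness.

By (5.9), $\sum_{j>i}\lambda_j\le\lambda_ib_i$. Summing (5.5) over $j$ therefore yields

$$\langle F'(x)h,h\rangle\ge\sum_{i\ge0}\Big(\lambda_ib_i-\frac12\sum_{j>i}\lambda_j\Big)h_i^2\ge\frac12\sum_{i\ge0}\lambda_ib_ih_i^2 .$$

Hence $F$ is strictly monotone.

**The solution.** Note that $\sum_{i\ge j}d_i^2\le c_0\sum_{i\ge j}\mu_i\le\mu_j$. For signs $s_j=\pm1$, put

$$x^\dagger:=(t,s_1d_1,s_2d_2,\dots),\qquad t:=\Big(q^2-\sum_{j\ge1}d_j^2\Big)^{1/2}.$$

Then $\|x^\dagger\|=q$, and $x^\dagger\in\mathcal M_q(F)$ by (5.2). Also $\|P_{j-1}x^\dagger\|\ge q-\mu_j$, so (5.3) applies for every $j$, both for $q=1$ and for $q>1$. Consequently,

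$$F(x^\dagger)=(\lambda_0t,\ s_1b_1\lambda_1d_1,\ s_2b_2\lambda_2d_2,\ \dots).$$

The numbers $b_j\lambda_jd_j$ decrease at least by a factor $2$ at each step. Therefore $y_j:=P_{j-1}F(x^\dagger)$ satisfies $\|y_j-F(x^\dagger)\|\le\delta_j$, and $\delta_j\to0$.

The datum $y_j$ depends only on $s_1,\dots,s_{j-1}$. We can therefore choose the signs successively so that $s_j$ times the $j$-th coordinate of $\mathcal R_{\delta_j}(y_j)$ is nonpositive. By (5.10),

$$\|\mathcal R_{\delta_j}(y_j)-x^\dagger\|\ge d_j\ge j\,\omega(\delta_j)\qquad\text{for all }j\ge1 . \qquad\square$$

**Remark 5.6.** The constant in [5, Theorems 3.4 and 4.1] is printed as a minimum, which stays bounded as $q\to1$. The argument there gives a constant of size $1/(1-q)$. Theorem 5.2 shows that, for Hölder source conditions, no bounded constant is possible. The sharp size of the factor in front of $\delta^{\nu/(\nu+1)}$ is $(1-q)^{-\nu/(\nu+1)}$.

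**Remark 5.7.** The absence of saturation at $q=1$ is consistent with the linear theory, because $\nu/(3\nu+1)$ stays below $1/3$. The examples with $q\le1$ carry no uniform bound on $F''$, and none is assumed in [5]. We have not determined the critical rate under such an additional bound. We also do not know whether the critical rate for $\nu>1$ in Theorem 4.2 persists if only $F'(x_0)$ is self-adjoint.

## References

[1] R. I. Boţ and B. Hofmann, Conditional stability versus ill-posedness for operator equations with monotone operators in Hilbert space, *Inverse Problems* **32** (2016), Article ID 125003.

[2] R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, *Proc. Amer. Math. Soc.* **17** (1966), 413–415.

[3] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[4] S. George and K. Kanagaraj, Derivative free regularization method for nonlinear ill-posed equations in Hilbert scales, *Comput. Methods Appl. Math.*, DOI 10.1515/cmam-2018-0019.

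[5] S. George and M. T. Nair, A derivative-free iterative method for nonlinear ill-posed equations with monotone operators, *J. Inverse Ill-Posed Probl.* **25** (2017), no. 5, 543–551.

[6] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York, 2002.

[7] B. Hofmann, B. Kaltenbacher and E. Resmerita, Lavrentiev's regularization method in Hilbert spaces revisited, *Inverse Probl. Imaging* **10** (2016), no. 3, 741–764.

[8] S. Pereverzev and E. Schock, On the adaptive selection of the parameter in regularization of ill-posed problems, *SIAM J. Numer. Anal.* **43** (2005), 2060–2076.

[9] R. Plato, Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems, *SIAM J. Numer. Anal.* **55** (2017), no. 3, 1315–1329.

[10] E. V. Semenova, Lavrentiev regularization and balancing principle for solving ill-posed problems with monotone operators, *Comput. Methods Appl. Math.* **10** (2010), no. 4, 444–454.

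[11] V. S. Shubha, S. George and P. Jidesh, A derivative free iterative method for the implementation of Lavrentiev regularization method for ill-posed equations, *Numer. Algorithms* **68** (2015), no. 2, 289–304.

[12] A. Singh and H. Sharma, A noise-level-free parameter-choice rule for iterated Lavrentiev regularization of nonlinear potential monotone ill-posed problems, preprint (2026), arXiv:2610.26966.

[13] U. Tautenhahn, On the method of Lavrentiev regularization for nonlinear ill-posed problems, *Inverse Problems* **18** (2002), 191–207.
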